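\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Hypergeometric Expressions for the Generalized $F$ Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dunkl and Ramirez expressed the generalized $F$ density with two weights by a ${}_2F_1$. We determine all parameters for which the density can be built from algebraic functions and one-variable functions ${}_pF_q$ by composition and indefinite integration. This is always possible unless the denominator and at least four of the numerator terms have odd degrees of freedom. In that case it is possible exactly when the weights of those terms, with $0$ adjoined if their number is even, are a M\"obius image of the vertices of a regular polygon. Consequences for Cook's $D_I$ and Hotelling's $T^2$ are noted.
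\end{abstract}

\section{Introduction}

Let $T=\alpha_1\chi^2_{m_1}+\cdots+\alpha_r\chi^2_{m_r}$ with distinct positive weights, and let $V=\chi^2_\nu$. The chi-square variables are independent, and their degrees of freedom are positive integers. With $|m|=m_1+\cdots+m_r$, the law of
\begin{equation}
W=\frac{T/|m|}{V/\nu}
\end{equation}
is the \textit{generalized $F$ distribution}. For $r=2$, Dunkl and Ramirez (1999) wrote its $pdf$ in terms of a ${}_2F_1$, from which the $cdf$ follows by integration. For $r>2$ they used Lauricella functions of several variables.

We will find how far one can go with functions of a single variable. We admit every ${}_pF_q$, together with algebraic operations, composition, and indefinite integration, and we call the result a \textit{hypergeometric expression}. The weights are fixed, so the expression may be tailored to them.

For even $\nu$ the $pdf$ is algebraic, so suppose that $\nu$ is odd. Let $k$ be the number of odd $m_i$, and put $g=\lfloor k/2\rfloor$, $n=2g+1$, and $\beta_i=1/\alpha_i$. Define the set of $n$ points
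\begin{equation}
B=\{-\beta_i: m_i\text{ odd}\},\quad\text{with $\infty$ adjoined if $k$ is even}.
\end{equation}
Call $B$ \textit{regular} if a M\"obius transformation carries it to the $n$th roots of unity.

A hypergeometric expression exists if and only if $k\le3$ or $B$ is regular (Theorems \ref{exist} and \ref{main}). For example, take four weights with $m_i=1$ and $\beta_1<\cdots<\beta_4$. There is an expression precisely when
\begin{equation}
\frac{\beta_2-\beta_1}{\beta_3-\beta_2}=\frac{\beta_4-\beta_3}{\beta_3-\beta_2}=\frac{1+\sqrt5}{2},\label{golden}
\end{equation}
and Theorem \ref{formula} then gives one in terms of ${}_4F_3$. For $k=3$, we show that for almost all weights the $pdf$ has no expression free of integration (Theorem \ref{three}).

\section{The Distribution of $W$ and Its Periods}

Singer (1985) used differential Galois groups to study when a linear equation can be solved by equations of second order. Such order bounds do not exclude a ${}_pF_q$ of high order. The closest work that we know is that of Fres\'an, Lam, and Qin (2025). They found $G$-functions of order two that are not polynomials in algebraic pullbacks of hypergeometric functions, the obstruction being the trace field of the monodromy group. In our problem the relevant monodromy group is integral and does not vary with the weights, so no invariant of that group can detect Equation \ref{golden}. We will instead recover the symmetries of $B$ from an expression for the $pdf$.

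\subsection{Hypergeometric Expressions}

With $\vartheta=z\,d/dz$, a \textit{hypergeometric equation} is
\[
(\vartheta+b_1)\cdots(\vartheta+b_q)y=z(\vartheta+a_1)\cdots(\vartheta+a_p)y,
\]
with arbitrary complex parameters. Write it as a first order system $Z'=A(z)Z$, where $Z$ is a fundamental matrix. Its singular points lie in $\{0,1,\infty\}$, and its monodromy $M$ about $1$ satisfies $\operatorname{rank}(M-1)\le1$. For $p=q$ see Beukers and Heckman (1989, Section 2); otherwise $M=1$.

Consider a chain $\C(x)=K_0\subset\cdots\subset K_s$ of fields of meromorphic functions on a disc, in which $K_j$ is obtained from $K_{j-1}$ by adjoining
\begin{enumerate}
\item[(a)] an element algebraic over $K_{j-1}$; or
\item[(b)] a primitive of an element of $K_{j-1}$; or
\item[(c)] the entries of $Z_j(\phi_j)$, where $\phi_j\in K_{j-1}$ is nonconstant and $Z_j$ is a fundamental matrix of a hypergeometric equation.
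\end{enumerate}
A function has a hypergeometric expression if one of its branches lies in such a $K_s$. The \textit{order} of the expression is the largest order of an equation used in (c). The expression is \textit{free of integration} if (b) is not used. Each $K_j$ is closed under differentiation, so the $pdf$ has an expression if and only if the $cdf$ does.

\subsection{Reduction to a Single Integral}\label{reduction}

For $x>0$ and $\sigma>-|m|/2$, put $J_\sigma(x)=E[(T/2)^\sigma e^{-xT/2}]$. Then $J_0=\prod(1+\alpha_ix)^{-m_i/2}$ and $J_\sigma'=-J_{\sigma+1}$. Conditioning on $T$ gives the $pdf$
\begin{equation}
h_W(w)=\frac{x^{\nu/2}J_{\nu/2}(x)}{w\,\Gamma(\nu/2)},\qquad x=\frac{\nu}{|m|w}.\label{pdf}
\end{equation}
This is algebraic for even $\nu$. From now on $\nu$ is odd.

Suppose $m_i\ge2$, and let $\tilde J$ refer to $m_i-2$ in place of $m_i$. The variable $\eta=\chi^2_2/2$ is standard exponential, so $E[(F-\alpha_iF')(u+\alpha_i\eta)]=F(u)$ for $F(u)=u^{\sigma+1}e^{-xu}$ and $\sigma>0$. Hence
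\[
\big((1+\alpha_ix)^{\sigma+1}J_\sigma\big)'=-(1+\alpha_ix)^\sigma\tilde J_{\sigma+1}.
\]
Thus differentiation and algebraic operations lower each $m_i$ to $0$ or $1$, and integration reverses the process. If $k\le1$, the function reached is algebraic. If $k\ge2$, apply the identity
\begin{equation}
J_{-\sigma}(x)=\frac1{\Gamma(\sigma)}\int_x^\infty(t-x)^{\sigma-1}J_0(t)\,dt\qquad(0<\sigma<|m|/2)\label{weyl}
\end{equation}
with $\sigma=1/2$. It shows that the function reached is a constant multiple of a derivative $I^{(l)}$ of
\begin{equation}
I(x)=\int_x^\infty\frac{dt}{\sqrt{(t-x)f(t)}},\qquad f(t)=\prod_{m_i\text{ odd}}(t+\beta_i).
\end{equation}
So $h_W$ has an expression of a given order exactly when $I$ does. If $h_W$ has one free of integration, then so does some $I^{(l)}$.

\subsection{The Periods}

Let $g\ge1$. The curve $y^2=(t-x)f(t)$ has genus $g$ and branch points $B\cup\{x\}$. Identify its first cohomology groups, by continuation in $x$, with one symplectic space $(H,\langle\,,\rangle)$ of dimension $2g$. Let $\vv(x)\in H$ be the class of $(t-x)^{g-1}dt/y$, and let $[\vv]$ be the line that it spans.

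For $j<g$, the derivative $\vv^{(j)}$ is a nonzero multiple of the class of $(t-x)^{g-1-j}dt/y$. Thus $\vv,\ldots,\vv^{(g-1)}$ is a basis of the space $\Lambda(x)$ of holomorphic differentials, which is Lagrangian by Riemann's bilinear relations.

The exponents in $(t-x)^{g-3/2}\prod_{b\in B}(t-b)^{-1/2}$ sum to $-2$. Consequently a M\"obius transformation, applied to $t$, $x$, and $B$ together, only multiplies $\vv$ by an algebraic function and changes the monodromy by signs. When convenient we may therefore assume $\infty\notin B$.

\begin{lemma}\label{periods}
(i) Up to sign, the monodromy is a nontrivial transvection about each point of $B$ and is trivial elsewhere. The monodromy group is Zariski dense in $Sp(H)$.

(ii) A holomorphic germ $\mathbf u(x)$ with $\mathbf u,\ldots,\mathbf u^{(g-1)}\in\Lambda(x)$ lies in $[\vv(x)]$.

(iii) Let $x_0$ be a point of the sphere, and assume $g\ge2$ if $x_0\in B$. Let $\mathcal L$ be the space of linear forms on $H$ fixed by the square of the monodromy about $x_0$. The quotients $\ell_1(\vv)/\ell_2(\vv)$, for nonzero $\ell_1,\ell_2\in\mathcal L$, are meromorphic at $x_0$, and one of them is a local coordinate.
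\end{lemma}

\begin{proof}
Assume $\infty\notin B$. Part (i) is classical (compare A'Campo (1979)), and we recall the argument. Join $x$ to the points $b\in B$ by arcs meeting only at $x$, and let $\delta_b$ be the cycles over them. Any two have intersection number $\pm1$. The intersection matrix of $2g$ of them has odd determinant, so they span the homology. By the Picard--Lefschetz formula, the loop about $b$ acts by $\delta\mapsto\delta\pm2\langle\delta,\delta_b\rangle\delta_b$. Identify $\mathfrak{sp}_{2g}$ with the symmetric square of the homology. The Lie algebra of the Zariski closure contains each $\delta_b^2$. Taking brackets, it contains each $\delta_b\delta_{b'}$, and these elements span $\mathfrak{sp}_{2g}$.

For (ii), note that $\vv^{(g)}\notin\Lambda$ generically, since otherwise $\Lambda$ would be constant, contrary to (i). If $\mathbf u=\sum_{i\le j}a_i\vv^{(i)}$ with $1\le j<g$ and $a_j\not\equiv0$, then $\mathbf u^{(g-j)}\equiv a_j\vv^{(g)}$ modulo $\Lambda$, a contradiction.

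For (iii), we may take $x_0$ finite. It suffices to show that $\vv$ and $\vv'$, restricted to $\mathcal L$, are holomorphic and linearly independent at $x_0$. Suppose $x_0\notin B$. If $g\ge2$, they belong to a basis of $\Lambda$. If $g=1$, this is the classical fact that the ratio of the periods of Legendre's curve is a local coordinate.

Suppose $x_0=b\in B$. Remove from the curve the annulus over a small disc about $b$ containing $x$. The cycles on the remaining surface span $\delta_b^\perp=\mathcal L$, and periods over them are holomorphic at $x=b$. At $x=b$ this surface is the curve $\hat y^2=f(t)/(t-b)$ of genus $g-1$, less two discs. There $\vv$ and $\vv'$ become nonzero multiples of $(t-b)^{g-2}dt/\hat y$ and $(t-b)^{g-3}dt/\hat y$. These have at worst simple poles, at the centers of the discs. A combination with no periods has no residues, so it is holomorphic, and hence zero.
\end{proof}

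We use the following facts from van der Put and Singer (2003, Chapters 1, 2, and 5). Let $P$ be the Picard--Vessiot field of a linear equation over a differential field $K$ with constants $\C$, and let $G$ be its Galois group.
\begin{itemize}
\item The Lie algebra of $G$ consists of the $K$-derivations of $P$ commuting with differentiation. Its dimension is the transcendence degree of $P/K$.
\item For each rational representation $R$ of $G$ there is an invertible matrix $Y$ over $P$ with $\gamma(Y)=YR(\gamma)$ for all $\gamma\in G$.
\item For a Fuchsian equation over $\C(x)$, the monodromy group is Zariski dense in $G$.
\end{itemize}

Return to the original coordinate. Let $\mathcal P$ be the space of periods of $dt/y$. By Lemma \ref{periods}(i) it is irreducible and dual to $H$. Put $\mathcal S=\mathcal P+\C I$. The function $2I$ is the integral of $dt/y$ over a path that crosses $\delta_b$ once for each finite $b\in B$. The loop about such a $b$ therefore acts on $\mathcal S$ as $1+N_b$, where
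\begin{equation}
N_b^2=0,\qquad 0\ne N_bI\in\mathcal P.\label{Nb}
\end{equation}
All these integrals have at most logarithmic growth, so $\mathcal S$ is the solution space of a Fuchsian equation. Denote its field, group, and Lie algebra by $P_0$, $G_0$, and $\mathfrak g_0$. The group $G_0$ is generated by the groups $1+\C N_b$. It is thus connected and acts trivially on $\mathcal S/\mathcal P$. Moreover $\mathfrak g_0$ contains the $N_b$ and maps onto the simple Lie algebra $\mathfrak s=\mathfrak{sp}(\mathcal P)$.

\section{Exact Expressions for the $pdf$ of $W$}

\subsection{Regular Weights with $r$ Even}

Using a cyclic symmetry to make an Euler integral hypergeometric is a classical device. To apply it here, take $m_i=1$ and $r=2g\ge4$, so that $n=r+1$. Then $B$ is regular exactly when, in some order,
\begin{equation}
\beta_j=\mu+\kappa\cot\frac{\pi j}{n}\quad(1\le j\le r),\qquad\kappa>0,\quad\mu>\kappa\cot\frac\pi n.\label{cot}
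\end{equation}
Substitute $t+\mu=\kappa\cot\theta$ and $x+\mu=\kappa\cot\psi$, with $0<\theta<\psi<\pi/n$. This gives $f(t)=\kappa^r\sin n\theta/(n\sin^n\theta)$. With $\epsilon=g-3/2$, the powers of $\sin\theta$ cancel, and
\begin{equation}
\int_x^\infty\frac{(t-x)^\epsilon}{\sqrt{f(t)}}\,dt=\sqrt{\frac n\kappa}\,(\sin\psi)^{-\epsilon}\int_0^\psi\frac{\sin^\epsilon(\psi-\theta)}{\sqrt{\sin n\theta}}\,d\theta.\label{trig}
\end{equation}
The uniformly convergent binomial series
\[
2^{-\epsilon}e^{i\pi\epsilon/2}\sum_{q=1}^\infty\frac{(-\epsilon)_{q-1}}{(q-1)!}\,e^{i(2q-n/2)u}
\]
equals $\sin^\epsilon u$ for $0<u<\pi$ and is purely imaginary for $-\pi<u<0$. Insert its real part, at $u=\psi-\theta$, in Equation \ref{trig}, and extend the integral to $\pi/n$. Cauchy's beta integral
\[
\int_0^{\pi/n}\frac{e^{-i\omega\theta}\,d\theta}{\sqrt{\sin n\theta}}=\frac{\sqrt2\,\pi^{3/2}e^{-i\pi\omega/(2n)}}{n\,\Gamma(\frac34+\frac\omega{2n})\,\Gamma(\frac34-\frac\omega{2n})}
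\]
then evaluates the $\theta$-integral as $2^{2-g}\pi^{3/2}n^{-1}\operatorname{Re}\sum_{q\ge1}c_qe^{i\chi_q}$, where
\[
c_q=\frac{(\frac32-g)_{q-1}}{(q-1)!\,\Gamma(\frac12+\frac qn)\,\Gamma(1-\frac qn)},\qquad
\chi_q=\Big(2q-\frac n2\Big)\psi-\frac{\pi q}n+\frac{(g-1)\pi}2.
\]
Here $c_q=0$ if $n$ divides $q$. Otherwise $c_{q+n}/c_q=-\prod_{l=1}^r(q+l-n/2)/(q+l)$. Also $e^{i\chi_{q+n}}=-e^{2in\psi}e^{i\chi_q}$. Collecting the terms by their residue modulo $n$ produces the series
\[
\Phi_q(z)=\sum_{j=0}^\infty z^j\prod_{l=1}^r\frac{(\frac{q+l}n-\frac12)_j}{(\frac{q+l}n)_j}\qquad(1\le q\le r).
\]
One lower parameter equals $1$, so $\Phi_q$ is an ${}_rF_{r-1}$. Its coefficients are $O(j^{-g})$, so it converges absolutely on $|z|=1$. Equations \ref{pdf} and \ref{weyl} now yield the following.

\begin{theorem}\label{formula}
Let $\nu$ be odd, $r=2g\ge4$, and all $m_i=1$, and let the weights satisfy Equation \ref{cot}. With $x=\nu/(rw)$ and $x+\mu=\kappa\cot\psi$, $0<\psi<\pi/n$,
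\begin{gather}
h_W(w)=\frac{2^{2-g}\pi^{3/2}}{\Gamma(\frac\nu2)\,\Gamma(g-\frac12)}\sqrt{\frac{\beta_1\cdots\beta_r}{n\kappa}}\;\frac{x^{\nu/2}}w\notag\\
\times\Big(-\frac d{dx}\Big)^{g+(\nu-1)/2}\Big[(\sin\psi)^{3/2-g}\operatorname{Re}\sum_{q=1}^rc_qe^{i\chi_q}\Phi_q(e^{2in\psi})\Big].
\end{gather}
\end{theorem}

Since $e^{2i\psi}=(x+\mu+i\kappa)/(x+\mu-i\kappa)$, this is an expression of order $r$, free of integration.

\subsection{General Degrees of Freedom}

\begin{theorem}\label{exist}
Let $\nu$ be odd. If $k\le3$ or $B$ is regular, then the $pdf$ and $cdf$ of $W$ have hypergeometric expressions of order at most $2g$.
\end{theorem}

\begin{proof}
By Section \ref{reduction}, it is enough to treat $I$ with $g\ge1$. For $g=1$, Legendre's normal form expresses $\mathcal P$ by solutions of the equation for ${}_2F_1(\frac12,\frac12;1;z)$. For $g\ge2$, a M\"obius transformation takes $B$ to the set given by Equation \ref{cot}. The integral in Equation \ref{trig} is a component of $\vv$, and its continuations span all the components by Lemma \ref{periods}(i). So $\vv$ has an expression of order $2g$. Differentiating $g-1$ times gives expressions for $\mathcal P$.

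Let $L$ be the monic operator over $\C(x)$ with solution space $\mathcal P$. Then $LI$ is fixed by $G_0$ and is therefore rational. Variation of parameters expresses $I$ through $\mathcal P$ and primitives.
\end{proof}

For $r=3$ the integration can sometimes be avoided. Take $m_i=1$ and $\{\beta_i\}=\{\mu-\kappa,\mu,\mu+\kappa\}$. Then
\[
J_0=\sqrt{\beta_1\beta_2\beta_3}\sum_{j\ge0}\frac{(1/2)_j}{j!}\kappa^{2j}(x+\mu)^{-2j-3/2}
\]
is the Laplace transform of a mixture of gamma laws. Term by term,
\begin{equation}
J_{\nu/2}=\frac{\sqrt{\beta_1\beta_2\beta_3}\;\Gamma(\frac{\nu+3}2)}{\Gamma(\frac32)\,(x+\mu)^{(\nu+3)/2}}\;{}_3F_2\Big(\tfrac12,\tfrac{\nu+3}4,\tfrac{\nu+5}4;\tfrac34,\tfrac54;\frac{\kappa^2}{(x+\mu)^2}\Big).\label{ap}
\end{equation}

\section{Lower Bounds}

Throughout this section $g\ge1$, and some derivative $I^{(l)}$ lies in the last field $K_s$ of a chain.

\subsection{Reduction to One Equation with an Algebraic Argument}

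Isolating a single equation by a Goursat argument is an idea of Fres\'an and Jossen (2021), also used by Fres\'an, Lam, and Qin (2025). To handle nested arguments we use the differential forms of Ax (1971); compare Bl\'azquez-Sanz, Casale, Freitag, and Nagloo (2021).

Write $D=d/dx$. Starting from $K_sP_0$, repeatedly adjoin formal primitives of elements that have none. This adds no constants, and it gives a differential field $\mathcal K$ in which every element has a primitive. Let $\mathfrak l$ be the Lie algebra of $\C(x)$-derivations of $\mathcal K$ that commute with $D$. Let $\Omega$ be the space of differentials of $\mathcal K$ over $\C(x)$. We treat the adjunction of $P_0$ like a step (c), numbered $j=0$, with $\phi_0=x$.

\begin{lemma}\label{enough}
An element of $\Omega$ annihilated by every $\partial\in\mathfrak l$ is zero.
\end{lemma}

\begin{proof}
$D$ acts on $\Omega$ by $D(a\,db)=(Da)\,db+a\,d(Db)$. Call a form horizontal if $D$ kills it. The elements $a$ for which $da$ is a $\mathcal K$-combination of horizontal forms make up a field that is algebraically closed in $\mathcal K$.

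This field is closed under (b). Indeed, if $Dy=a$ and $da=\sum a_i\omega_i$ with $\omega_i$ horizontal, choose $b_i$ with $Db_i=a_i$; then $dy-\sum b_i\omega_i$ is horizontal. It is closed under (c), because for $U=Z(\phi)$ the entries of $U^{-1}(dU-A(\phi)U\,d\phi)$ are horizontal. Hence the field is $\mathcal K$, and $\Omega$ has a horizontal basis $\{\omega_i\}$. The derivations defined by $da=\sum\partial_i(a)\,\omega_i$ commute with $D$, and the lemma follows.
\end{proof}

For a step (c), the field $P_j=\C(\phi_j,Z_j(\phi_j))$, with derivation $D_j=(D\phi_j)^{-1}D$, is a copy of the Picard--Vessiot field of the equation over $\C(z)$. Let $G_j$ and $\mathfrak g_j$ be its group and Lie algebra. For $\partial\in\mathfrak l$ put $\tilde\partial=\partial-(\partial\phi_j)D_j$. A $\mathcal K$-multiple of $D$ that kills $\phi_j$ is zero. It follows that $[\tilde\partial,D_j]=0$ and that $\partial\mapsto\tilde\partial$ preserves brackets. In particular $Z_j(\phi_j)^{-1}\tilde\partial Z_j(\phi_j)$ is constant, so restriction to $P_j$ defines a homomorphism
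\[
\rho_j:\mathfrak l\to\mathfrak g_j.
\]
This map is onto. Indeed, by Lemma \ref{enough}, the restrictions to $P_j$ of $D$ and the $\tilde\partial$ span a $\mathcal K$-space of dimension $\operatorname{tr.deg}_\C P_j=1+\dim\mathfrak g_j$.

Let $\rho:\mathfrak l\to\mathfrak s$ be the surjection induced by $\rho_0$. Call a step $j\ge1$ of type (c) \textit{active} if $\rho(\ker\rho_j)=0$. For any other such step, $\rho(\ker\rho_j)=\mathfrak s$ by simplicity. Note also that if two ideals map onto $\mathfrak s$, then so do their bracket and their intersection.

\begin{lemma}\label{active}
Some step is active. The equation of an active step has order at least $2g$.
\end{lemma}

\begin{proof}
Let $\mathfrak a=\bigcap_{j\ge1}\ker\rho_j$. We show by induction that the derived ideal $\mathfrak a^{(j)}$ kills $K_j$. At a step (a) or (c), an element of $\mathfrak a$ that kills $K_{j-1}$ kills $K_j$. At a step (b) it sends the new primitive to a constant, so the bracket of two such elements kills $K_j$.

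Thus $\partial I^{(l)}=0$ for $\partial\in\mathfrak a^{(s)}$. The period $\partial I$ is then a polynomial, so it is zero by irreducibility. The elements of $\mathcal S$ killed by the ideal $\mathfrak a^{(s)}$ form a $\mathfrak g_0$-module containing $I$. By Equation \ref{Nb} this module contains $\mathcal P$, and so $\rho(\mathfrak a^{(s)})=0$. If no step were active, we would have $\rho(\mathfrak a^{(s)})=\mathfrak s$.

For an active step, $\mathfrak s$ is a quotient of $\mathfrak g_j$, and hence a subalgebra by Levi's theorem. A faithful representation of $\mathfrak{sp}_{2g}$ has dimension at least $2g$.
\end{proof}

Fix an active step, and drop the index from $\phi_j$, $G_j$, and $\mathfrak g_j$. We have $\rho=\tau\rho_j$ for a surjection $\tau:\mathfrak g\to\mathfrak s$. The stabilizer $G^*$ of $\ker\tau$ in $G$ has finite index. Its fixed field is the function field of a compact Riemann surface $C$, which covers the $z$-sphere and is unramified outside $\{0,1,\infty\}$.

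Both $G^*$ and $G_0$ act on $\mathfrak s$ through $\operatorname{Aut}\mathfrak s=PSp_{2g}$. Let $\tilde Z$ and $\tilde Y$ be invertible matrices, over $P_j$ and $P_0$, that realize these representations. Then $D_j\tilde Z=\tilde A\tilde Z$ with $\tilde A$ over $\C(C)$. For $\partial\in\mathfrak l$,
\[
\partial\tilde Z=\tilde A\tilde Z\,\partial\phi+\tilde Z\operatorname{ad}\rho(\partial),\qquad\partial\tilde Y=\tilde Y\operatorname{ad}\rho(\partial).
\]
By Lemma \ref{enough}, $S=\tilde Z\tilde Y^{-1}$ satisfies $dS=\tilde AS\,d\phi$. So $S$ is algebraic over $\C(x,\phi)$.

Suppose $x$ and $\phi$ were algebraically independent. Giving $x$ a generic constant value would turn $S$ into an algebraic fundamental matrix of the system for $\tilde Z$. This is impossible, since that system has group $PSp_{2g}$. Therefore \textit{$\phi$ and $S$ are algebraic over $\C(x)$}.

Regard $x$ as a many-valued algebraic function on $C$. Delete from $C$ the points over $0,1,\infty$, the branch points of $x$ and $S$, and the points where a branch of $x$ lies in $B\cup\{\infty\}$. Let $\Pi$ be the fundamental group of what remains, and denote continuation along $\lambda\in\Pi$ by a superscript. Since $H$ is dual to $\mathcal P$, the transposed monodromy of $\tilde Z$ gives a homomorphism $R:\Pi\to PSp(H)$. Choose a normal subgroup $\Pi_0$ of finite index that fixes $x$ and $S$. From $\tilde Z=S\tilde Y$ we obtain
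\begin{equation}
\vv(x)^\lambda=\pm R(\lambda)\vv(x)\qquad(\lambda\in\Pi_0).\label{virtual}
\end{equation}

\subsection{Rigidity of the Argument}

The first step in the next proof is an elementary case of the rigidity of Hodge structures; see Deligne (1971).

\begin{lemma}\label{rigid}
Let $x_1,x_2$ be nonconstant meromorphic functions on a compact Riemann surface. Suppose that branches of $\vv(x_1)$ and $\vv(x_2)$ have monodromy representations with $M_2(\lambda)=\pm\Psi M_1(\lambda)\Psi^{-1}$ for all loops $\lambda$, where $\Psi\in Sp(H)$. Then $[\vv(x_2)]=\Psi[\vv(x_1)]$. If $g\ge2$, then $x_2=\gamma(x_1)$ for a M\"obius transformation $\gamma$ preserving $B$.
\end{lemma}

\begin{proof}
Assume $\infty\notin B$. The classes $\mathbf u_i(x)$ of $t^i\,dt/y$, $0\le i<g$, form a basis of $\Lambda(x)$. They grow at most logarithmically near $B$. They are $O(|x|^{-1/2})$ at $\infty$, because fixed cycles about pairs of points of $B$ span the homology.

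The function $\langle\mathbf u_i(x_2),\Psi\mathbf u_j(x_1)\rangle^2$ is single-valued, and by these estimates its singularities are removable. It vanishes at a pole of $x_1$, so it is identically zero. As both spaces are Lagrangian, $\Lambda(x_2)=\Psi\Lambda(x_1)$. Lemma \ref{periods}(ii), applied to $\Psi\vv(x_1)$ as a function of $x_2$, gives the first assertion.

Let $g\ge2$, and let $c$ be any point of the surface. The squares of the two local monodromies at $c$ are conjugate by $\Psi$. Hence $x_1(c)\in B$ if and only if $x_2(c)\in B$. Moreover, the quotients in Lemma \ref{periods}(iii) give the same set of germs at $c$ for $x_1$ as for $x_2$. Each is a meromorphic function of $x_1$, and one is a local coordinate for $x_2$. So $x_2$, as an algebraic function of $x_1$, has no branch point on the sphere, and it is rational. By symmetry it has degree one.
\end{proof}

Let $\lambda\in\Pi$ be arbitrary. For $\lambda'\in\Pi_0$, Equation \ref{virtual} shows that the branch $\vv(x)^\lambda$ has monodromy $\pm R(\lambda\lambda'\lambda^{-1})$ along $\lambda'$. Apply Lemma \ref{rigid} to $x$ and $x^\lambda$, on the covering defined by $\Pi_0$, with $\Psi$ a lift of $R(\lambda)$. We find that
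\begin{equation}
[\vv(x)]^\lambda=R(\lambda)[\vv(x)],\qquad\text{and}\qquad x^\lambda=\gamma_\lambda(x)\ \text{ if }g\ge2,\label{descent}
\end{equation}
where $\gamma_\lambda$ is a M\"obius transformation preserving $B$.

\begin{lemma}\label{unbranched}
If $R$ is trivial on the small loops about $c\in C$, then every branch of $x$ is single-valued at $c$, and $x(c)\notin B$.
\end{lemma}

\begin{proof}
If $x(c)\in B$, then a power of the loop lying in $\Pi_0$ acts on $\vv(x)$, up to sign, by a nontrivial transvection. This contradicts Equation \ref{virtual}. So $x(c)\notin B$, and by Lemma \ref{periods}(iii), $x$ is locally a function of $[\vv(x)]$. The latter is single-valued by Equation \ref{descent}.
\end{proof}

\subsection{The Bound for $k\ge4$}

We now use the fact that the active equation is hypergeometric. For irreducible equations the next lemma is close to the classifications of Beukers and Heckman (1989) and Katz (1990). A direct proof covers all parameters.

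\begin{lemma}\label{threepoints}
If $g\ge2$, then $C$ is a sphere, and $R$ is trivial about every point outside a set $\Sigma$ of three points.
\end{lemma}

\begin{proof}
Replace the solution space by the direct sum of its composition factors under $G$. This divides $G$ by its unipotent radical and preserves $\operatorname{rank}(M-1)\le1$. The $d$ conjugates of $\ker\tau$ now correspond to simple ideals $\mathfrak s_1,\ldots,\mathfrak s_d$ of $\mathfrak g$, each isomorphic to $\mathfrak{sp}_{2g}$. They also correspond to the sheets of $C$.

First, $M$ normalizes each $\mathfrak s_i$. Suppose instead that $M\mathfrak s_1M^{-1}=\mathfrak s_2$. Choose an irreducible $(\mathfrak s_1\oplus\mathfrak s_2)$-submodule $U_1\otimes U_2$ with $U_1$ nontrivial. Since $g\ge2$, $U_1$ has at least four distinct weights. For generic $X$ in a Cartan subalgebra of $\mathfrak s_1$, the operator $MXM^{-1}-X$ then has at least four distinct eigenvalues. But it equals $[M-1,X]M^{-1}$, which has rank at most two.

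Second, $M$ acts nontrivially on at most one $\mathfrak s_i$. Suppose it acts nontrivially on $\mathfrak s_1$ and $\mathfrak s_2$. These automorphisms are inner. So $M$ preserves each isotypic component $U_1\otimes U_2\otimes U$ for $\mathfrak s_1\oplus\mathfrak s_2$, and acts there as $M_1\otimes M_2\otimes M'$. If $U_1$ is nontrivial, then $M_1$ is not scalar. Triangularizing $M_2\otimes M'$ then shows that $M-1$ has rank at least $\dim U_2$ on this component. The same holds with the indices exchanged. Either one component has both $U_1$ and $U_2$ nontrivial, or two components contribute to the rank. In both cases $\operatorname{rank}(M-1)\ge2$, a contradiction.

By the first statement, $C$ is unramified over $1$, so it is the sphere with coordinate $z^{1/d}$. By the second, $R$ is nontrivial about at most one of the $d$ points over $1$. Choose $\Sigma$ to contain any such point and the two points over $0$ and $\infty$.
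\end{proof}

\begin{theorem}\label{main}
Let $\nu$ be odd and $k\ge4$. The $pdf$ of $W$, or equivalently its $cdf$, has a hypergeometric expression if and only if $B$ is regular. In that case the least order of an expression is $2\lfloor k/2\rfloor$.
\end{theorem}

\begin{proof}
By Theorem \ref{exist} and Lemma \ref{active}, it remains to show that an expression forces $B$ to be regular. The $\gamma_\lambda$ of Equation \ref{descent} form a finite group $\Delta$, and $x$ has exactly $|\Delta|$ branches on $C$. Let $C_1$ be the Riemann surface of $x$ over $C$, and let $C_1^\circ$ be its part over $C\setminus\Sigma$.

By Lemmas \ref{unbranched} and \ref{threepoints}, $C_1^\circ$ is an unramified covering of degree $|\Delta|$ of a sphere with three punctures, and $x$ omits $B$ on it. Writing $\chi$ for the Euler characteristic, the Riemann--Hurwitz formula gives
\[
|\Delta|=-\chi(C_1^\circ)\ge-\chi\big(C_1\setminus x^{-1}(B)\big)\ge(n-2)\deg x\ge n-2.
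\]

A M\"obius transformation preserving $B$ preserves the circle $\mathbb R\cup\{\infty\}$, and hence the adjacency of points of $B$ on it. So $\Delta$ embeds in the dihedral group of order $2n$. Suppose its rotations formed a proper subgroup of the cyclic group of odd order $n$. Then $|\Delta|\le2$ for $n=5$, and $|\Delta|\le2n/3$ for $n\ge7$. Both contradict $|\Delta|\ge n-2$.

Thus $B$ is an orbit of a M\"obius transformation of order $n$. Such a transformation is conjugate to multiplication by a primitive $n$th root of unity, so $B$ is regular.
\end{proof}

Lemma \ref{active} did not use the hypergeometric form of the equations. Theorem \ref{main} therefore remains true if step (c) also admits every linear equation of order less than $2g$ with polynomial coefficients. In particular, Heun and Lam\'e functions do not help.

\subsection{The Bound for $k=3$}

\begin{theorem}\label{three}
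Let $\nu$ be odd, and let $m_1,m_2,m_3$ be the only odd numerator degrees of freedom. If $(\beta_2-\beta_1)/(\beta_3-\beta_1)$ is transcendental, then the $pdf$ of $W$ has no hypergeometric expression free of integration.
\end{theorem}

\begin{proof}
Suppose the chain has no step (b). Then $\mathfrak a$ itself kills $K_s$, and hence kills $I$. Let $\mathfrak a_1$ and $\mathfrak a_2$ be the intersections of the $\ker\rho_j$ over the active and the inactive steps, an empty intersection being $\mathfrak l$. Then $\rho(\mathfrak a_1)=0$ and $\rho(\mathfrak a_2)=\mathfrak s$. For $\partial_i\in\mathfrak a_i$, both $\partial_iI$ lie in $\mathcal P$, and so
\[
0=[\partial_1,\partial_2]I=-\partial_2(\partial_1I).
\]
Hence $\partial_1I=0$, and $\mathfrak a_1$ kills $P_0$.

Let $P$ be the compositum of $\C(x)$ and the active $P_j$. The active arguments are algebraic, so $PP_0$ is a Picard--Vessiot field over a finite extension of $\C(x)$. The dimension count used for $\rho_j$ shows that $\mathfrak l$ maps onto its Lie algebra. An element of this Lie algebra that kills $P$ comes from $\mathfrak a_1$ and is zero. Thus $PP_0$ is a finite extension of $P$.

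We claim that, at $x=\infty$, some branch of some active $\phi_j$ is ramified or takes a value in $\{0,1,\infty\}$. Otherwise the loop about $\infty$ and all its conjugates fix $P$. They then generate a finite normal subgroup of $G_0$, which is central because $G_0$ is connected. But the loop acts as $-1$ on $\mathcal P$, and it fixes
\[
I=\frac1x\int_1^\infty\frac{du}{\sqrt{(u-1)\prod_{i=1}^3(u+\beta_i/x)}}.
\]
By Equation \ref{Nb} it does not commute with $N_b$. This proves the claim.

Let $\xi$ be a M\"obius coordinate on the $x$-sphere in which $B=\{0,1,\infty\}$, and put $z=\phi_j$ for the step just found. By Lemma \ref{unbranched}, the algebraic function $\xi(z)$ is unbranched and omits $0,1,\infty$ for $z\notin\{0,1,\infty\}$. There are only countably many nonconstant functions with this property. Indeed, there are countably many finite coverings, and on each of them countably many choices for the divisors of $\xi$ and $1-\xi$. These two divisors determine $\xi$.

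For each such function, there are finitely many values of $\xi$ at which a branch of $z$ is ramified or lies in $\{0,1,\infty\}$. The set of all these values is countable and is invariant under the field automorphisms of $\C$. So it contains no transcendental number. By the claim it contains the value of $\xi$ at $x=\infty$, which is a cross ratio of $-\beta_1,-\beta_2,-\beta_3,\infty$. Hence $(\beta_2-\beta_1)/(\beta_3-\beta_1)$ is algebraic.
\end{proof}

Equation \ref{ap} shows that the ratio $1/2$ is a true exception. We have not determined all the algebraic exceptions.

\section{Applications}

Regularity is easy to test. List $B$ in cyclic order as $b_1,\ldots,b_n$. Three points and a cross ratio determine a fourth point, so $B$ is regular exactly when
\begin{equation}
\frac{(b_{j+2}-b_j)(b_{j+3}-b_{j+1})}{(b_{j+1}-b_j)(b_{j+3}-b_{j+2})}=4\cos^2\frac\pi n\qquad(1\le j\le n-3).\label{test}
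\end{equation}
For $k=4$ this is Equation \ref{golden}. The right side is irrational for odd $n\ge5$. Hence, for odd $\nu$ and $k\ge4$, \textit{no set of rational weights admits a hypergeometric expression}.

\subsection{Joint Outliers}

Dunkl and Ramirez (1999, Section 5.1) use a version of Cook's $D_I$ whose null law is generalized $F$. Its weights are the canonical leverages of the $r$ deleted cases, with $m_i=1$. Suppose the leverages are distinct and the residual degrees of freedom $\nu$ are odd. For pairs, their ${}_2F_1$ formula gives the $pdf$. For triples an expression always exists, but for almost all leverages it must contain an integration. For $r\ge4$, the $p$-value has an expression as a function of $D_I$ only when the leverages satisfy Equation \ref{test}.

\subsection{Hotelling's $T^2$ with a Misspecified Scale}

In Dunkl and Ramirez (1999, Section 5.2), take $\mathbf\Sigma$ to be the identity in dimension $p$. The $\beta_i$ are then the eigenvalues of the Wishart scale matrix $\mathbf\Omega$, and $\nu=N-p$ for sample size $N$. Let $\mathbf\Omega$ be tridiagonal, with unit diagonal and neighboring correlations $c$, where $0<c<1/2$. Then $\beta_j=1+2c\cos(\pi j/(p+1))$.

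For $p=3$ these numbers are equally spaced, and Equations \ref{pdf} and \ref{ap} give the $pdf$ by a single ${}_3F_2$. For $p=4$ both ratios in Equation \ref{golden} equal $(1+\sqrt5)/4$. So for every odd $N\ge5$, neither the $pdf$ nor the $cdf$ has a hypergeometric expression.

\section{Conclusion}

We have determined when the generalized $F$ distribution can be written with hypergeometric functions of one variable, allowing composition and integration. For odd $\nu$, the two-weight result of Dunkl and Ramirez extends to all weights when at most three of the $m_i$ are odd. With exactly three, integration is needed for almost all weights. With $k\ge4$ odd terms, it extends only to the regular configurations, and the least order is then $2\lfloor k/2\rfloor$.

\end{document}
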